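# Interval versus Lipschitz Certificates for Implicit and Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval reachability and Lipschitz bounds are two inexpensive ways to certify the $\ell_\infty$ robustness of a neural network. We compare them when each method may use the network that suits it best. We first show that every interval certificate, for an implicit or a feedforward network, becomes a Lipschitz certificate for a contracting implicit network of linear size. For feedforward ReLU networks no feedback is needed: they are polynomially equivalent to feedforward Lipschitz networks, up to a small additive loss of radius. This equivalence fails once max and min pooling are allowed. We construct data that a linear-size pooling network certifies by intervals at every radius below the optimum. On the same data, feedforward Lipschitz networks of any depth need exponential size to certify any fixed fraction of that radius.

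## I. Introduction

Implicit neural networks (INNs) define their hidden variables by a fixed-point equation, and contain feedforward neural networks (FFNNs) as the acyclic case. Two kinds of $\ell_\infty$ robustness certificate are cheap enough to use while training these models. Interval certificates push a box through the network, by interval bound propagation (IBP) for FFNNs [3] and by a mixed monotone embedded network for INNs [1], [2]. Lipschitz certificates compare the output margin with a Lipschitz bound that is enforced neuron by neuron.

*Problem statement and motivation.* Davydov, Jafarpour, Abate, Bullo and Coogan [1] argue for intervals. They prove that the tight inclusion function of a map is never wider than its Lipschitz enclosure. Zhang, Jiang, He and Wang [6] suggest the opposite ranking, based on experiments with architectures designed to be Lipschitz [4], [5], [6]. The first comparison fixes the network and concerns two intractable quantities, while the second depends on training.

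Both families of certified networks are universal [4], [7], so the natural comparison is by size. If a small network has an interval certificate on a data set, does some small network have a Lipschitz certificate at the same radius? The known limitations of Lipschitz networks in [4], [6] restrict the neurons or the depth. Those of intervals in [8] concern exact bounds or shallow networks. They do not answer this question.

*Contributions.* We show that the answer depends on feedback and on pooling.

1. If the Lipschitz network may be implicit, the answer is yes, with linear overhead (Theorem 4.1).
2. If the given network is a ReLU FFNN, the answer is yes without feedback, with polynomial overhead and a small loss of radius. The converse also holds. The simulation extends to ReLU INNs at a cost polynomial in their convergence time (Theorem 5.1).
3. If the given FFNN has pooling, the answer is no without feedback. For every fixed fraction of the radius, the overhead can be $\exp(r^{\Omega(1)})$ in input dimension $r$ (Theorem 6.1).

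Theorem 4.1 is a size-efficient counterpart of the observation that global Lipschitz bounds suffice for separated data [9]. Theorem 5.1 extends the monotone circuits of Beimel and Weinreb [11] from one weighted threshold gate to ReLU networks of any depth. Its proof uses an approximate form of Berkowitz's pseudo-complements [12].

Theorem 6.1 uses Razborov's approximation method [14], with the indexing and spread sets of [15], [16] and a pointer structure suggested by [17]. It needs a function that is easy for monotone real gates and hard for monotone Boolean gates. The closest published results are a non-explicit separation [18] and a separation for formulas [19]. A composition argument then makes the loss of radius unbounded. The link between evaluation under uncertainty and monotone circuits is known from hazard-free circuits [20].

## II. Mathematical Preliminaries

Inequalities, floors and ceilings act entrywise, and $\mathbf 1$ is the all-ones vector. We write $[k]=\{1,\dots,k\}$, $B^+=\max(B,0)$, $B^-=\min(B,0)$, $\hat x=(x,-x)$ and $\operatorname{clip}(t)=\min(\max(t,0),1)$. The truth value of a statement $E$ is $[\![E]\!]\in\{0,1\}$. For $\eta\in\mathbb R^n_{>0}$, let $[\eta]=\operatorname{diag}(\eta)$ and
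$$\mu_{\infty,[\eta]^{-1}}(W)=\max_i\Big(W_{ii}+\sum_{j\ne i}|W_{ij}|\eta_j/\eta_i\Big).$$
Lipschitz constants refer to the $\ell_\infty$ norm. A *monotone circuit* is an acyclic circuit of two-input AND and OR gates and constants. We use three standard facts.

- **(F1)** A nondecreasing function with $\varphi(q+t\mathbf 1)=\varphi(q)+t$ for all $t$ is 1-Lipschitz [10].
- **(F2)** A monotone circuit with $O(k^2)$ gates sorts $k$ bits, and so computes all their unweighted thresholds.
- **(F3)** A bit string is in *dual-rail* form if each bit is accompanied by its negation. By De Morgan's laws, every polynomial-time function has polynomial-size monotone circuits from dual-rail inputs to dual-rail outputs.

## III. Interval and Lipschitz Certificates

We consider binary classifiers with input $x\in\mathbb R^r$ of the form
$$z_i=\sigma_i\big((Wz+Ux+b)_i\big),\qquad f(x)=Cz+c, \tag{1}$$
where each $\sigma_i$ is nondecreasing and 1-Lipschitz. This is the model of [1]. We also allow *pooling neurons* $z_i=\max(z_j,z_k)$ or $z_i=\min(z_j,z_k)$, with $i,j,k$ distinct. For these, row $i$ of $W$ has ones at $j$ and $k$ and zeros elsewhere.

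As in [1], we assume $\mu_{\infty,[\eta]^{-1}}(W)<1$ for some $\eta$. Then $W_{ii}<1$ and
$$\gamma:=\max_i\frac{\sum_{j\ne i}|W_{ij}|\eta_j}{(1-W_{ii})\eta_i}<1.$$
The network is *feedforward* if $W$ is strictly lower triangular, in which case any rapidly increasing $\eta$ works. Its *size* counts inputs, neurons and nonzero weights. A *ReLU network* has no pooling and only ReLU or identity activations.

For an input box $[\underline x,\overline x]$, the embedded network of [1] consists of the equations
$$\underline z_i=\sigma_i\Big(W_{ii}\underline z_i+\sum_{j\ne i}(W^+_{ij}\underline z_j+W^-_{ij}\overline z_j)+(U^+\underline x+U^-\overline x+b)_i\Big)$$
and the same equations with lower and upper bars exchanged. Pooling acts separately on lower and upper bounds. The output bounds are $C^+\underline z+C^-\overline z+c$ and $C^+\overline z+C^-\underline z+c$. For the box $[x-\epsilon\mathbf 1,x+\epsilon\mathbf 1]$ we denote them by $\underline{\mathsf F}_\epsilon(x)$ and $\overline{\mathsf F}_\epsilon(x)$.

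For FFNNs this procedure is IBP. Call a feedforward block *order-preserving* if it is built from affine maps with nonnegative coefficients, ReLU, $\min(t,1)=1-\operatorname{ReLU}(1-t)$, and pooling. On such a block, IBP returns the values at the two extreme corners of the input box.

**Lemma 3.1 (Monotone form).** Put $u=(\underline x,-\overline x)$ and $v=([\eta]^{-1}\underline z,-[\eta]^{-1}\overline z)$. After multiplying $\eta$ by a large constant, we have:

(i) The embedded equations are equivalent to $v=\Phi(v,u)$, where each component of $\Phi$ is $\tau(L)$, $\max(L,L')$ or $\min(L,L')$. Here $\tau$ is nondecreasing and 1-Lipschitz. The linear forms $L,L'$ in $(v,u)$ have nonnegative coefficients of sum less than 1, and their coefficients on $v$ sum to at most $\gamma$.

(ii) There is a unique solution $v(u)$ for every $u\in\mathbb R^{2r}$. For some $a\ge0$, the function $D(u)=a^{\mathsf T}v(u)+c$ is nondecreasing and satisfies
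$$f(x)=D(\hat x),\qquad\underline{\mathsf F}_\epsilon(x)=D(\hat x-\epsilon\mathbf 1),\qquad\overline{\mathsf F}_\epsilon(x)=D(\hat x+\epsilon\mathbf 1). \tag{2}$$

*Proof.* Regarding part (i), since $W_{ii}<1$, the scalar equation $z=\sigma_i(W_{ii}z+q)$ has a unique solution $z(q)$. Its difference quotients have the form $\vartheta/(1-\vartheta W_{ii})$ with $\vartheta\in[0,1]$, so they lie in $[0,1/(1-W_{ii})]$. For ReLU the solution is $\max(q,0)/(1-W_{ii})$.

Use these solutions to remove the self-loops, and pass to the variables $(v,u)$. All coefficients become nonnegative, and those on $v$ sum to at most $\gamma$. Scaling $\eta$ makes those on $u$ as small as required.

Regarding part (ii), $\Phi$ is nondecreasing and is a contraction in $v$. Its fixed point is therefore unique and nondecreasing in $u$. Take $D$ to be the lower output bound. By uniqueness, exchanging $\underline x$ with $\overline x$ exchanges $\underline z$ with $\overline z$, which gives (2). ∎

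**Definition 3.2 (Lipschitz networks).** A *feedforward Lipschitz network* of size $S$ is a sequence of $S$ neurons. Each is an arbitrary 1-Lipschitz function of two inputs or earlier neurons, and the last is the output $g(x)$.

An *implicit Lipschitz network* is an equation $h=\Psi(h,x)$. The components of $\Psi$ are neurons of a feedforward Lipschitz network, whose size is the size of the implicit network. The map $\Psi$ must be a contraction in $h$ for a diagonally weighted $\ell_\infty$ norm. The output $g(x)$ is one component of the fixed point.

In both cases $g$ is 1-Lipschitz. In the implicit case this follows by iterating $\Psi$ from zero.

Affine maps with coefficient $\ell_1$ norm at most 1, scalar 1-Lipschitz activations, and sorting all decompose into two-input neurons with polynomial overhead. The definition thus covers GroupSort networks [4], $\ell_\infty$-distance networks [5] and SortNet [6].

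**Definition 3.3 (Certificates).** Let $x$ have label $y\in\{\pm1\}$. The network (1) *interval-certifies* it at radius $\epsilon$ if $y=1$ and $\underline{\mathsf F}_\epsilon(x)>0$, or if $y=-1$ and $\overline{\mathsf F}_\epsilon(x)<0$. A Lipschitz network *certifies* it at radius $\epsilon$ if $y\,g(x)\ge\epsilon$.

**Lemma 3.4 (From Lipschitz networks to circuits).** Let $g$ be a feedforward Lipschitz network of size $S$, let $J$ be a positive integer, and let $\theta\in\mathbb R$. There is a monotone circuit with $O(J^2S^3)$ gates whose inputs are the membership bits of sets $A_1,\dots,A_r\subseteq\{0,1/J,\dots,1\}$, with the following property. If $\emptyset\ne A_i\subseteq[x_i-\ell,x_i+\ell]$ for all $i$, then it

(i) accepts when $g(x)\ge\theta+\ell+1/(4J)$;

(ii) rejects when $g(x)<\theta-\ell-1/(4J)$.

*Proof.* Round the output of each neuron to a multiple of $\delta=1/(4JS)$. Propagate sets through the network, applying each rounded neuron to all pairs from its two argument sets. By induction, the set at the $j$th neuron $h_j$ is nonempty and lies within $\ell+j\delta$ of $h_j(x)$.

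Taking $x=0$ and $\ell=1$ shows that only $O(JS)$ values can occur at each neuron. Membership of a value is an OR of ANDs of earlier membership bits, at a total cost of $O(J^2S^2)$ gates per neuron. Accept if the output set contains a value at least $\theta$. ∎

## IV. Interval Certificates via Implicit Lipschitz Networks

The certified radius at $x$ is a root of $t\mapsto D(\hat x-t\mathbf 1)$. We find this root by feedback, and shift all hidden variables by $t$ so that every neuron becomes 1-Lipschitz.

**Theorem 4.1 (Linear-size simulation).** For every network (1) of size $S$ and every $\theta>0$, there is an implicit Lipschitz network $g$ of size $O(S)$ such that:

(i) for all $x$ and all $\epsilon\ge0$,
$$g(x)>\epsilon\iff\underline{\mathsf F}_\epsilon(x)>\theta\epsilon,\qquad g(x)<-\epsilon\iff\overline{\mathsf F}_\epsilon(x)<-\theta\epsilon;$$

(ii) if (1) is feedforward, every cycle of the new network passes through its output.

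*Proof.* Choose $\lambda>0$ with $\lambda\|a\|_1\le1$, and put $\beta=1/(1+\lambda\theta)$. Consider
$$h=t\mathbf 1+\Phi(h-t\mathbf 1,\hat x-t\mathbf 1),\qquad t=\beta\big(t+\lambda a^{\mathsf T}(h-t\mathbf 1)+\lambda c\big), \tag{3}$$
with output $t$.

Each form $L$ in (3) equals $s(q-t)$, where $s\in[0,1)$ and $q$ is a convex combination of entries of $h$ and $\hat x$. The neuron $(q,t)\mapsto t+\tau(s(q-t))$ is 1-Lipschitz by (F1). A pooling component is the maximum or minimum of two convex combinations. The equation for $t$ is $\beta$ times a convex combination, plus a constant. Hence the right side of (3) uses $O(S)$ two-input Lipschitz neurons and is nondecreasing in $(h,t)$.

To check contraction, choose $\kappa>0$ with $\beta(1+\kappa)<1$. Increase $h$ by $(1+\kappa)\rho\mathbf 1$ and $t$ by $\rho$, where $\rho>0$. The first argument of $\Phi$ rises by $\kappa\rho\mathbf 1$ and the second falls. So the two right sides rise by at most $(1+\gamma\kappa)\rho$ and $\beta(1+\kappa)\rho$, respectively. Together with monotonicity, this proves contraction in the norm $\max(\|h\|_\infty/(1+\kappa),|t|)$.

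Regarding part (i), the first equation in (3) gives $h-t\mathbf 1=v(\hat x-t\mathbf 1)$. The second then becomes
$$D(\hat x-t\mathbf 1)-\theta t=0.$$
The left side is strictly decreasing in $t$. Evaluate it at $\pm\epsilon$ and use (2). Regarding part (ii), the first equation in (3) is acyclic once $t$ is fixed. ∎

**Remark 4.2 (No loss of radius).** Taking $\epsilon=0$ shows that $g$ and $f$ define the same classifier. If $f$ interval-certifies a finite data set at radius $\epsilon$, then $g$ certifies it at radius $\epsilon$ for all small $\theta$. The contraction factor of (3) may be very close to 1.

## V. ReLU Networks vs. Feedforward Lipschitz Networks

Unrolling (3) can take exponentially many steps. For ReLU networks, a different construction avoids feedback.

**Theorem 5.1 (Polynomial equivalence).** Let $J$ be a positive integer, let $\delta=1/J$, and consider labeled points in $[0,1]^r$.

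(i) Let $f$ be a feedforward ReLU network with rational parameters, described by $\Lambda$ bits. There is a feedforward Lipschitz network $g$ of size $\operatorname{poly}(\Lambda,J)$ such that, for all $\epsilon\in(\delta,1]$, every point that $f$ interval-certifies at radius $\epsilon$ is certified by $g$ at radius $\epsilon-\delta$.

(ii) The same holds for implicit ReLU networks with size $\operatorname{poly}(\Lambda,J,1/(1-\gamma))$, where $\Lambda$ includes a rational $\eta$.

(iii) Conversely, let $g$ be a feedforward Lipschitz network of size $S$, and let $\epsilon\in(\delta,1]$. There is a feedforward ReLU network of size $\operatorname{poly}(S,r,J)$ that interval-certifies at radius $\epsilon-\delta$ every point that $g$ certifies at radius $\epsilon$.

The main step is the next lemma. Rounding the neurons to polynomially many levels cannot prove it, because the sign of the output may depend on exponentially small differences.

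**Lemma 5.2 (Monotone circuits for ReLU networks).** Let $v_1,\dots,v_d$ be Boolean inputs, and for $d<j\le s$ let
$$v_j=b_j+\sum_{i<j}A_{ji}\tau_i(v_i),\qquad A_{ji}\ge0.$$
Each $\tau_i$ is $\max(\cdot,0)$ or $\min(\cdot,0)$, and is the former for inputs. If the data are rational and described by $\Lambda$ bits, then $[\![v_s\ge0]\!]$ has a monotone circuit of size $\operatorname{poly}(\Lambda)$.

*Proof.* Let $Q$ be a common denominator of the data. Multiplying each non-input $v_j$ by $Q^j$ makes all coefficients integers. All $v_j$ are then integers with $|v_j|\le2^B$, for some $B=\operatorname{poly}(\Lambda)$. Put $T=s(B+1)+1$, let $P$ be the least power of two with $P\ge12sT$, and set
$$\Theta=\{k2^e: k,e\in\mathbb Z,\ |k|\le P,\ 0\le e\le B\}.$$
We compute the bits $[\![v_j\ge\theta]\!]$ for all $\theta\in\Theta$, by induction on $j$. For inputs they are variables or constants. Fix $j>d$ and $\theta\in\Theta$. It suffices to compute this one bit from the earlier ones with polynomially many gates.

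*Step 1: a randomized procedure.* The procedure keeps a tag $\lambda_i$ for each $i<j$.

- A tag $\lambda_i\in\{-1,0,\dots,B\}$ asserts $|\tau_i(v_i)|\le2^{\lambda_i}$. In particular, $-1$ asserts $\tau_i(v_i)=0$.
- The tag *active* asserts $\tau_i(v_i)\ne0$. Then $\tau_i(v_i)=v_i$, and this value is 1 if $i$ is an input.

Initially all tags are $B$. Call $i$ *open* if its tag is a nonnegative integer. Substituting for all other indices, in decreasing order, gives
$$v_j-\theta=G_0+\sum_{i\text{ open}}G_i\tau_i(v_i),\qquad G_i\ge0\text{ for open }i.$$
The integers $G_0,G_i$ are computable from the tags in polynomial time.

A round proceeds as follows. If $G_i=0$ for every open $i$, return $[\![G_0\ge0]\!]$. Otherwise let $\Delta=\max_{i\text{ open}}G_i2^{\lambda_i}$, attained at $i^*$. For open $i$ define
$$k_i=\Big\lfloor\frac{P\tau_i(v_i)}{2^{\lambda_i}}\Big\rfloor,\qquad c_i=\Big\lfloor\frac{k_iG_i2^{\lambda_i}}{\Delta}\Big\rfloor,\qquad\text{and put}\quad Z=\Big\lfloor\frac{PG_0}{\Delta}\Big\rfloor+\sum_{i\text{ open}}c_i.$$
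Then $|k_i|,|c_i|\le P$ and $c_{i^*}=k_{i^*}$. Each floor loses less than 1, so
$$0\le P(v_j-\theta)/\Delta-Z<2s.$$
Accept if $Z\ge0$, and reject if $Z\le-2s$. Both decisions are correct.

In the remaining case, $-2s<Z<0$, draw an integer $\kappa$ and test $\beta=[\![k_{i^*}\ge\kappa]\!]$.

- If $\tau_{i^*}=\max(\cdot,0)$, draw $\kappa$ uniformly from $\{1,\dots,P/2\}$. Tag $i^*$ active if $\beta=1$, and otherwise lower its tag by one.
- If $\tau_{i^*}=\min(\cdot,0)$, draw $\kappa$ uniformly from $\{-P/2,\dots,-1\}$. Tag $i^*$ active if $\beta=0$, and otherwise lower its tag by one.

The new assertion is true in each case. Every tag changes at most $B+1$ times, so the procedure gives the correct answer within $T$ rounds.

*Step 2: one round as a monotone circuit.* Fix the random value of $|\kappa|$, and suppose that correct tags are available in dual-rail form. By (F3), any polynomial-time function of the tags is available too. A bit selected by the tags is obtained as an OR of ANDs with selector bits.

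For $|k|\le P$, the bit $[\![k_i\ge k]\!]$ is either constant or equal to $[\![v_i\ge\lceil k2^{\lambda_i}/P\rceil]\!]$. This threshold belongs to $\Theta$, so the bit is already computed. Given the tags, $c_i$ is a nondecreasing function of $k_i$. We can therefore select all bits $[\![c_i\ge k]\!]$, which represent $c_i+P$ in unary.

By sorting and selecting, we obtain monotone circuits for the events "accept" and "do not reject", for $\beta$, and for
$$\beta'=[\![Z-c_{i^*}\ge-\kappa]\!].$$
The last test is monotone because it simply omits one summand of $Z$.

When the procedure continues, we have $-2s<Z<0$. Thus $c_{i^*}\ge\kappa$ forces $\beta'=0$, and $c_{i^*}\le\kappa-2s$ forces $\beta'=1$. So $\beta'$ is the negation of $\beta$ for all but at most $2s$ values of $\kappa$. We use $(\beta,\beta')$ as a dual-rail pair and compute the next tags by (F3).

*Step 3: assembling the rounds.* Let $\mathsf a_t$ and $\mathsf n_t$ be the "accept" and "do not reject" bits of round $t$. Output
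$$\mathsf a_1\vee\big(\mathsf n_1\wedge\big(\mathsf a_2\vee(\mathsf n_2\wedge\cdots\mathsf a_T)\big)\big).$$
This equals the first decision, whatever the later rounds compute. For a fixed input, an incorrect pair $(\beta,\beta')$ occurs before that decision with probability at most $4sT/P\le1/3$.

The majority of $O(d)$ independent copies errs with probability less than $2^{-d}$ on each input. As in [13], some choice of the random values is then correct on all inputs. Majority is monotone by (F2), which completes the induction. ∎

*Proof of Theorem 5.1.* Regarding part (i), let $\mathcal G=\delta\mathbb Z\cap(-2,2]$. For bits $\xi_{k,q}$ with $k\in[2r]$ and $q\in\mathcal G$, put
$$u_k(\xi)=-2+\delta\sum_{q\in\mathcal G}\xi_{k,q}.$$
In the variables $(\underline z,-\overline z)$, the embedded network has the form required by Lemma 5.2. Identity activations are written as $\max(\cdot,0)+\min(\cdot,0)$. So $[\![D(u(\xi))\ge0]\!]$ has a monotone circuit of size $\operatorname{poly}(\Lambda,J)$.

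Replace AND by min, OR by max, the constants $0,1$ by $-2,2$, and $\xi_{k,q}$ by $\hat x_k-q$. The result is a Lipschitz network $g$. Thresholding commutes with min and max, so for $|t|\le1$,
$$g(x)\ge t\iff D\big(\delta\lfloor(\hat x-t\mathbf 1)/\delta\rfloor\big)\ge0.$$
If $\underline{\mathsf F}_\epsilon(x)>0$, take $t=\epsilon-\delta$ and use (2) to get $g(x)\ge\epsilon-\delta$. If $\overline{\mathsf F}_\epsilon(x)<0$, take $t=-\epsilon$ to get $g(x)<-\epsilon$.

Regarding part (ii), for each $\xi$ the fixed point $v(u(\xi))$ solves the linear system given by its activation pattern. This system is nonsingular because $\gamma<1$. By Cramer's rule, there is $B=\operatorname{poly}(\Lambda,J)$ such that $\|v(u(\xi))\|_\infty\le2^B$ and every negative value of $D(u(\xi))$ is at most $-2^{-B}$.

Iterating $\Phi$ from zero for $\operatorname{poly}(\Lambda,J)/(1-\gamma)$ steps approximates $D(u(\xi))$ with error less than $2^{-B-1}$. After adding $2^{-B-1}$, the approximation is nonnegative exactly when $D(u(\xi))$ is. Apply Lemma 5.2 to this unrolled network and continue as in part (i).

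Regarding part (iii), take the circuit of Lemma 3.4 with $4J$ in place of $J$ and $\theta=\epsilon-\delta/2$. Implement AND by $\operatorname{ReLU}(p+p'-1)$ and OR by $\min(p+p',1)$. This gives an order-preserving block. For the membership bit of $q$ in $A_i$, supply the AND of the two values
$$\operatorname{clip}\big(2(\epsilon\pm(q-x_i))/\delta\big).$$
On a box of radius $\epsilon-\delta$, its lower bound is 1 if $|q-x_i|\le\delta/2$. Its upper bound is 0 if $|q-x_i|\ge2\epsilon-\delta$.

If $g(x)\ge\epsilon$, Lemma 3.4(i) with the nearest grid points and $\ell=\delta/4$ shows that the lower output bound is 1. If $g(x)\le-\epsilon$, Lemma 3.4(ii) with $\ell=2\epsilon-\delta$ shows that the upper output bound is 0. Subtract $1/2$ from the output. ∎

## VI. Pooling Networks vs. Feedforward Lipschitz Networks

**Theorem 6.1 (Exponential gap).** For all sufficiently large integers $w$ and all integers $3\le K\le\sqrt w$, there is an explicit labeled data set $\mathcal D$ in $\{0,1/K,\dots,1\}^r$, with $r\le w^{28K}$. Its two classes are at $\ell_\infty$ distance 1, and:

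(i) for every $\epsilon<1/2$, a feedforward network of size $O(r)$ with ReLU, identity and pooling neurons interval-certifies $\mathcal D$ at radius $\epsilon$;

(ii) every feedforward Lipschitz network that certifies $\mathcal D$ at radius $1/K$ has size greater than $2^w$.

**Remark 6.2 (Consequences).** For fixed $K$, the lower bound is $\exp(r^{\Omega(1)})$. For $K=\lfloor\sqrt w\rfloor$, it is superpolynomial already at a radius $O(\log\log r/\log r)$.

By Theorem 5.1(i), a feedforward ReLU network also needs $2^{\Omega(w)}$ bits to interval-certify $\mathcal D$ at radius $2/K$. Pooling can be expressed by ReLUs with constant overhead, but its interval bounds cannot be reproduced with polynomial overhead.

### A. A layered game

The notation below is local to this section. Put
$$n=w^2,\qquad m=n^5,\qquad N=2^{n-1}.$$
There are $w+2$ layers of $n$ vertices, and one vertex $o$ of layer 1 is the *root*. Each vertex $u$ has *ports* $(u,i)$ for $i\in[m]$. For $p\in\{0,\dots,n-1\}$, let $u^p$ be the $p$th vertex of the layer after $u$.

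Player Max starts by choosing a port $(o,i)$, using *start edge* $i$. At a port $(u,i)$, player Min chooses $p$. In the last layer this ends the play, using *final edge* $(u,i,p)$. Otherwise Max chooses a port $(u^p,i')$, using *inner edge* $(u,i,p,i')$.

Each edge has its own $n+1$ input bits $\xi_0,\dots,\xi_n$, and its weight is $-2N+\sum_\ell2^\ell\xi_\ell$. There are $d\le n^{14}=w^{28}$ bits in total. Let $\operatorname{val}(\xi)$ be the total weight under optimal play, and put $H(\xi)=[\![\operatorname{val}(\xi)\ge0]\!]$. Backward induction computes $H=\operatorname{clip}(\operatorname{val}+1)$ on Boolean inputs by an order-preserving block of size $O(d)$.

Write $\lceil a\rceil_p$ and $\lfloor a\rfloor_p$ for rounding up and down to a multiple of $2^p$. We use two kinds of assignment.

- A *Max assignment* $\alpha$ gives each vertex a pair $(i_u,a_u)\in[m]\times[N]$.
- A *Min assignment* $\beta$ gives each port an entry $(p_{u,i},b_{u,i})\in\{0,\dots,n-1\}\times\{0,\dots,2N-1\}$.

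They define inputs $\pi(\alpha),\chi(\beta)\in\{0,1\}^d$ with the following weights, where $v=u^p$.

| Edge | Weight in $\pi(\alpha)$ | Weight in $\chi(\beta)$ |
|---|---|---|
| start $i$ | $-a_o$, if $i=i_o$ | $-b_{o,i}-1$ |
| inner $(u,i,p,i')$ | $a_u-a_v$, if $i=i_u$ and $i'=i_v$ | $b_{u,i}-b_{v,i'}$, if $p=p_{u,i}$ |
| final $(u,i,p)$ | $\lceil a_u\rceil_p$, if $i=i_u$ | $\lfloor b_{u,i}\rfloor_p$, if $p=p_{u,i}$ |
| all other cases | all bits 0 | all bits 1 |

If Max follows the ports $i_u$ on $\pi(\alpha)$, the weights telescope to at least 0. If Min follows the choices $p_{u,i}$ on $\chi(\beta)$, they telescope to at most $-1$. Hence
$$H(\pi(\alpha))=1,\qquad H(\chi(\beta))=0. \tag{4}$$

### B. A lower bound for monotone circuits

Take $M\le2^{w/3}$ disjoint copies of the game. They have $\nu\le2^{w/2}$ vertices in total. Let $\alpha,\beta$ be uniformly random assignments on all copies, and let $\pi(\alpha),\chi(\beta)$ be the concatenated inputs.

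**Lemma 6.3 (Indistinguishability).** Every monotone circuit $\Gamma$ with at most $n^w$ gates satisfies
$$\Pr[\Gamma(\pi(\alpha))=1]\le\Pr[\Gamma(\chi(\beta))=1]+3/n.$$

A *term* $s$ is a Max assignment on a set $I$ of vertices, and its size is $|s|=|I|$. Given $\beta$ and $u\in I$, write $(p_u,b_u)$ for the entry of $\beta$ at $(u,i_u)$. Call $\zeta_u=a_u-b_u$ the *gap* at $u$. If $u$ is not in the last layer, say that it *points to* $u^{p_u}$. We say that $\beta$ *matches* $s$ if:

- **(M1)** $-N<\zeta_u\le1$ for all $u\in I$, and $\zeta_u=1$ if $u$ is a root;
- **(M2)** no two vertices of $I$ point to the same vertex, and $\zeta_u=\zeta_v$ whenever $u\in I$ points to $v\in I$;
- **(M3)** $\lceil a_u\rceil_{p_u}=\lfloor b_u\rfloor_{p_u}$ for all $u\in I$ in the last lay.

A match of $s$ is a match of every subterm. A match is *safe* if $\zeta_u\le0$ for all $u\in I$ beyond layer $w$.

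Condition (M3) forces $\zeta_u\le0$. Conversely, if $1\le a\le b<2N$, then
$$\lceil a\rceil_p=\lfloor b\rfloor_p\quad\text{for some }p\in\{0,\dots,n-1\}. \tag{5}$$
Indeed, take the largest $p$ for which $[a,b]$ contains a multiple of $2^p$. That multiple is unique.

So the gap 1 at a root must not reach the last layer. A short term cannot contain a whole path between them. This will let us lower the numbers on a path once it is disconnected from the root.

**Lemma 6.4 (Shortening terms).** For every family $\mathcal F$ of terms of size at most $2w$, there is a family $\mathcal T$ of terms of size at most $w$ such that:

(i) the probability that $\alpha$ extends a term of $\mathcal F$ but none of $\mathcal T$ is at most $2n^{-w-1}$;

(ii) the probability that $\beta$ matches a term of $\mathcal T$ but none of $\mathcal F$ is at most $n^{-w-1}$;

(iii) if $\alpha$ extends a term of $\mathcal F$ with probability at least $1/n$, then $\mathcal T$ contains the empty term.

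*Proof.* Let $X$ be the set of Max assignments that extend a term of $\mathcal F$, and put $\lambda=n/(mN)$. Call a term $s$ with $|s|\le w$ a *core* if it has a nonempty set $X_s\subseteq X$ of extensions with this property: for every term $s'$ on vertices disjoint from those of $s$,
$$\Pr_{\alpha\in X_s}[\alpha\text{ extends }s']\le\lambda^{|s'|}. \tag{6}$$
To *lower* a term on a vertex set $Y$ is to subtract one common positive integer from all $a_u$ with $u\in Y$, keeping these numbers in $[N]$. Let $\mathcal T$ consist of the cores that can be lowered to another core on every nonempty subset of their domain.

Regarding part (i), let $X'\subseteq X$ be the set of assignments that extend no core. If $X'$ is nonempty, choose an inclusion-maximal term $s$ that is extended by at least a fraction $\lambda^{|s|}$ of $X'$. By maximality, those extensions satisfy (6). As $s$ is not a core, $|s|>w$. Since $\lambda^{|s|}\Pr[X']\le(mN)^{-|s|}$, we get $\Pr[X']\le n^{-w-1}$.

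Next fix $\emptyset\ne Y\subseteq I$ with $|I|\le w$. Common shifts on $Y$ partition the terms with domain $I$ into chains. Each chain has exactly one member with $\min_{u\in Y}a_u=1$. So the number of chains is at most $w/N$ times the number of terms. Each chain also has at most one core that cannot be lowered to another core on $Y$.

Summing over $(I,Y)$, the probability that $\alpha$ extends a core outside $\mathcal T$ is at most
$$(2\nu+1)^w\,w/N\le n^{-w-1}.$$
This proves part (i).

Regarding part (ii), suppose that $\beta$ matches $s\in\mathcal T$. By (M2), the pointers partition the domain of $s$ into paths of constant gap. Let $Y$ be the union of the paths that have gap 1 and contain a vertex beyond layer $w$. These paths contain no root, because $|s|\le w$. They contain no last-layer vertex, by (M3).

If $Y\ne\emptyset$, lower $s$ on $Y$ to another core. The gaps on $Y$ then lie in $(-N,0]$, and (M1)–(M3) persist. In either case, $\beta$ safely matches some core.

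Now fix a core $s$ with domain $I$. Condition on entries of $\beta$ at its ports that give a safe match. We claim that
$$\Pr[\beta\text{ matches no term of }\mathcal F]\le4^{-wn}. \tag{7}$$

For $u\notin I$, define a target gap $\zeta_u$. It equals $\zeta_{u'}$ if some $u'\in I$ points to $u$, equals 1 if $u$ is a root, and equals 0 otherwise. By safety, all target gaps in the last layer are nonpositive.

For each $\alpha\in X_s$, choose a term $s_\alpha\in\mathcal F$ that it extends. At each vertex $u\notin I$ of $s_\alpha$, prescribe an entry for the port $(u,i_u)$ as follows.

- Take $b_u=a_u-\zeta_u$, which lies in $\{0,\dots,2N-1\}$.
- In the last layer, choose $p_u$ by (5).
- Elsewhere, point to a vertex outside the domain of $s\cup s_\alpha$ to which no other vertex of that domain points. This is possible because $n>3w$.

Let $R_\alpha$ be this set of at most $2w$ port-entry pairs. If $\beta$ agrees with $R_\alpha$, it matches $s\cup s_\alpha$, and hence $s_\alpha$. Moreover, if $R_\alpha$ and $R_{\alpha'}$ share a pair at $u$, then $\alpha$ and $\alpha'$ agree at $u$. This is because the target gap does not depend on $\alpha$.

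Color the ports independently and uniformly with $wn$ colors, and put $\psi=2nN\cdot wn$. For a color $c$, let
$$Z_c=\mathbb E_{\alpha\in X_s}\Big[\psi^{|R_\alpha|}\,[\![\beta\text{ agrees with }R_\alpha\text{ and all its ports have color }c]\!]\Big].$$
Over the entries and colors, $\mathbb EZ_c=1$. For the second moment, sum over the possible subsets of shared pairs and apply (6):
$$\mathbb EZ_c^2\le\mathbb E_{\alpha,\alpha'\in X_s}\psi^{|R_\alpha\cap R_{\alpha'}|}\le(1+\psi\lambda)^{2w}=(1+2w/n^2)^{2w}\le5/4.$$
Chebyshev's inequality gives $\Pr[Z_c=0]\le1/4$.

We can therefore fix a coloring for which the average of $\Pr_\beta[Z_c=0]$ over colors is at most $1/4$. For this coloring the $Z_c$ depend on disjoint sets of entries, so they are independent. By the arithmetic-geometric mean inequality, they all vanish with probability at most $4^{-wn}$. This proves (7).

There are at most $(\nu m2^n)^w$ cores. A union bound gives total probability at most $(\nu m2^{-n})^w\le n^{-w-1}$, proving part (ii).

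Regarding part (iii), if $\Pr[X]\ge1/n$, then $X$ itself satisfies (6). The empty term is thus a core, and the lowering condition on it is vacuous. ∎

*Proof of Lemma 6.3.* We attach a family of terms of size at most $w$ to every wire. Outside exceptional sets of assignments, we maintain two implications:

- if the wire is 1 on $\pi(\alpha)$, then $\alpha$ extends one of its terms;
- if $\beta$ matches one of its terms, then the wire is 1 on $\chi(\beta)$.

For a bit of an edge, take the terms on the one or two vertices of that edge that make the bit 1 in $\pi$. If $\beta$ matches such a term, then by the table and (M1)–(M3), the edge either has all bits 1 in $\chi(\beta)$ or has the weight specified by the term. Both implications follow. The constant 1 gets the empty term, and the constant 0 gets no terms.

At an OR gate, take the union of the two families. At an AND gate, form all unions of compatible terms, one from each family, and apply Lemma 6.4. Since matching passes to subterms, both implications persist outside the exceptional sets of that lemma. Over all gates, these sets have probability at most $2/n$ for $\alpha$ and $1/n$ for $\beta$.

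The claim is trivial if $\Pr[\Gamma(\pi(\alpha))=1]<3/n$. Otherwise, apply Lemma 6.4 once more to the output family. By part (iii) the result contains the empty term, which every $\beta$ matches. Part (ii) then gives $\Pr[\Gamma(\chi(\beta))=1]\ge1-2/n$. ∎

### C. Amplifying the loss of radius

Let $H_K$ be the function computed by the complete $d$-ary tree of depth $K$ with $H$ at every internal node. It has $r=d^K$ inputs, indexed by $e\in[d]^K$. For $x\in\{0,1/K,\dots,1\}^r$, define
$$(x,+1)\in\mathcal D\iff H_K(\lfloor x\rfloor)=1,\qquad(x,-1)\in\mathcal D\iff H_K(\lceil x\rceil)=0.$$
By monotonicity, any positive point and any negative point take the values 1 and 0, respectively, in some coordinate.

*Proof of Theorem 6.1.* Regarding part (i), first compute $\operatorname{clip}((x_e-\epsilon)/(1-2\epsilon))$ in each coordinate. On the box of radius $\epsilon$ around a data point, the resulting interval lies in $[\lfloor x_e\rfloor,\lceil x_e\rceil]$. Then apply the tree of order-preserving blocks for $H_K$ and subtract $1/2$. This network has size $O(r)$. Its lower bound is $1/2$ at positive points, and its upper bound is $-1/2$ at negative points.

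Regarding part (ii), suppose that a Lipschitz network of size at most $2^w$ certifies $\mathcal D$ at radius $1/K$. Apply Lemma 3.4 with $J=K$ and $\theta=1/(2K)$. We obtain a monotone circuit $\Gamma$ with $O(K^28^w)\le n^w$ gates. Measure coordinates in units of $1/K$. Then $\Gamma$ accepts the singleton sets of every positive point. It rejects every tuple of nonempty sets lying within distance 1 of a negative point.

At each internal node of the tree, draw vectors $\pi(\alpha)$ and $\chi(\beta)$, all independently. The path to a leaf $e$ reads bit $e_t$ at its $t$th internal node. Denote the two bits read there by $\pi_t(e)$ and $\chi_t(e)$, and put
$$\Sigma_t(e)=\sum_{j=t+1}^K\pi_j(e).$$
For $0\le t\le K$, define a tuple of sets $A^t$ by
$$A^t_e=\begin{cases}\{\Sigma_t(e)\},&\text{if }\chi_1(e)=\dots=\chi_t(e)=0,\\ \{\Sigma_j(e),\Sigma_j(e)+1\},&\text{if }j\le t\text{ is the first index with }\chi_j(e)=1.\end{cases}$$
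A coordinate is widened at most once. This is why the $K$ steps below cost only one unit of distance in total.

The tuple $A^0$ is a point that equals $K$ wherever all $\pi_t(e)=1$. By (4) and induction up the tree, it is positive, so $\Gamma(A^0)=1$. The upper corner of $A^K$ equals 0 wherever all $\chi_t(e)=0$. By the same induction it is negative. Every set in $A^K$ lies within distance 1 of this corner, so $\Gamma(A^K)=0$.

We now compare $A^{t-1}$ with $A^t$. Call a node at depth $t-1$ *live* if all $\chi$-bits on the path to it are zero. Condition on the vectors at all other depths, and then on those at the non-live nodes of depth $t-1$. This fixes every $\Sigma_t(e)$. It also fixes the common value $A^{t-1}_e=A^t_e$ at each leaf that is not below a live node. Below a live node,
$$A^{t-1}_e\subseteq\{\Sigma_t(e),\Sigma_t(e)+\pi_t(e)\},\qquad A^t_e=\{\Sigma_t(e),\Sigma_t(e)+\chi_t(e)\}.$$

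For a bit $\xi$, each membership bit of $\{\Sigma_t(e),\Sigma_t(e)+\xi\}$ is either a constant or $\xi$ itself. Substituting these sets into $\Gamma$ therefore gives a monotone circuit, no larger than $\Gamma$, on one copy of the game per live node. The number of copies is at most $r\le w^{28\sqrt w}\le2^{w/3}$. Lemma 6.3, monotonicity and averaging over the conditioning give
$$\Pr[\Gamma(A^{t-1})=1]\le\Pr[\Gamma(A^t)=1]+3/n.$$
Summing over $t$ yields $1\le3K/n$, which is false for large $w$. ∎

## VII. Conclusion

The advantage of intervals on a fixed network does not in general carry over to a comparison of model classes. It disappears, up to polynomial size, for feedforward ReLU networks. It becomes exponential when pooling is added, even at any fixed fraction of the radius. One feedback loop removes it again at linear cost.

The lower bound concerns global Lipschitz bounds composed neuron by neuron. It does not cover local or semidefinite estimates. The exponents are not optimized, and we do not determine whether the loss of radius in Theorem 6.1 can be polynomial in the dimension.
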